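# A dichotomy for path following in LP with group matrices, with applications to LP with Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

We classify finite groups $G$ by the number of straight steps needed to follow the central path of a linear program (LP) whose coefficient matrix is a real $G$-circulant. The objective and right-hand side are arbitrary. Let $N$ be the order of $G$. If $G$ is abelian, or is the product of the quaternion group and an elementary abelian 2-group, then $\mathrm O(N^4\log N)$ steps suffice. For every other group, and for a neighborhood of the central path of any prescribed width, some instance requires $2^{\Omega(N^{1/4})}$ steps inside the neighborhood. For dihedral groups the bound improves to $2^{\Omega(N)}$ with rational data, which is optimal up to the constant in the exponent. The same holds for rectangular Toeplitz matrices and for circulant inequality constraints. Finally, for each group of the second kind, every polytope with $\Omega(N^{1/6})$ variables and constraints (for a small enough constant) is affinely isomorphic to a face of a $G$-circulant LP.

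*Key words:* Linear programming, interior point methods, lower bounds, circulant matrices, Toeplitz matrices, group algebras.

## 1. Introduction

The number of iterations that an interior point method needs on arbitrary real data depends strongly on the coefficient matrix. Following the work of Tardos [18], Vavasis and Ye [19] bounded this number by a polynomial in the dimension and the logarithm of a condition measure of the matrix (see also [8]). On the other hand, Allamigeon, Benchimol, Gaubert and Joswig [2] constructed LPs on which every method that stays in the wide neighborhood of the central path takes exponentially many steps. Their result has been extended to all self-concordant barriers [4] and to Markov decision processes [12]. The governing quantity is the number of line segments needed to approximate the central path [3].

Adler and Beling [1] found a family of real matrices on the favorable side. They showed that a real circulant matrix has the same kernel as a matrix of short sums of roots of unity. They bounded the subdeterminants of such matrices from above and below, and obtained a strongly polynomial algorithm for circulant LPs in standard form. They closed by suggesting that group representations should yield further families of this kind.

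General LP has since been shown to be strongly polynomial, by an algorithm of OpenAI that is described and improved in [11]. That algorithm does not follow the central path, and its exponent is large. It leaves open how far the good behavior found in [1] extends.

In this paper we answer this question for group matrices, the analogues of circulants over an arbitrary finite group $G$. Call $G$ *tame* if it is abelian or has the form $Q_8\times C_2^{\,j}$, where $Q_8$ is the quaternion group and $C_n$ is the cyclic group of order $n$. Otherwise call $G$ *wild*. Writing $N=|G|$, we prove:

(I) If $G$ is tame, the central path of every LP with a real $G$-matrix can be followed in $\mathrm O(N^4\log N)$ straight steps.

(II) If $G$ is wild, then for a neighborhood of any prescribed width there is an LP with a real $G$-matrix on which a trajectory confined to that neighborhood needs $2^{\Omega(N^{1/4})}$ straight steps.

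Statement (I) is a short extension of [1] and [3]. Our main result is (II). For dihedral groups we improve it to $2^{\Omega(N)}$, and no LP with $N$ variables needs more than $2^N+1$ steps. We also obtain fully exponential bounds when the cyclic convolution of [1] is replaced by ordinary convolution, or its equations by inequalities. All these lower bounds concern path-following methods, not arbitrary algorithms.

Only the matrix is assumed to be symmetric. When the objective and right-hand side are invariant too, the problem can be reduced to the fixed subspace [7]; no such reduction is available here. Indeed, we show that for wild groups the feasible regions have arbitrary polytopes of polynomially related size as faces. This is in the spirit of the universality theorem of De Loera and Onn [9] for transportation problems.

The proof of (II) starts from a $G$-invariant subspace that splits over the cosets of a cyclic subgroup, so that its simplex tableau has large zero blocks. For a wild group, this subspace can be perturbed among invariant subspaces so that a prescribed matrix appears, to first order, in a zero block. We prescribe the matrix of a variant of the LP in [2].

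Section 2 gives the definitions, proves (I), and states the main theorems. Section 3 shows that the hard example survives passage to limits of scaled submatrices of a tableau. Section 4 constructs the perturbations for every wild group. Section 5 treats dihedral and Toeplitz matrices, and Section 6 contains remarks.

## 2. Linear programming with group matrices

We consider problems in $N$ variables of the form

$$\text{(P)}\qquad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\quad x\ge 0 .$$

**Definition.** Let $G$ be a group of order $N$. A real matrix $A$ with rows and columns indexed by $G$ is a *$G$-matrix* if $A_{g,g'}$ depends only on $g^{-1}g'$.

For cyclic $G$ these are the circulant matrices. We identify $\mathbb R^G$ with the group algebra $\mathbb R[G]$, in which the elements of $G$ form an orthonormal basis. For $a=\sum a_g g$, put $a^*=\sum a_g g^{-1}$, and call $a$ *symmetric* if $a^*=a$. Multiplication by $a$ on either side is adjoint to multiplication by $a^*$ on the same side.

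**Proposition 2.1.** *The kernels of $G$-matrices are exactly the left ideals of $\mathbb R[G]$. The orthogonal projection onto a left ideal is right multiplication by a symmetric idempotent.*

**Proof.** A matrix is a $G$-matrix if and only if it commutes with all left translations. Hence its kernel is a left ideal. Conversely, if $W$ is a left ideal, then so is $W^\perp$, and the orthogonal projections onto both commute with left translations. The projection onto $W^\perp$ is thus a $G$-matrix with kernel $W$. Each projection is right multiplication by its value $e$ at $1$. Since a projection is idempotent and self-adjoint, $e^2=e=e^*$. □

**Definition.** An element $h\in G$ is *tame* if each of its conjugates is $h$ or $h^{-1}$, and *wild* otherwise.

Equivalently, $h$ is tame if and only if $h+h^{-1}$ is central in $\mathbb R[G]$. Powers of a tame element are tame.

**Proposition 2.2.** *A finite group is tame if and only if all its elements are tame.*

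**Proof.** All elements of an abelian group or of $Q_8\times C_2^{\,j}$ are tame. Conversely, if all elements are tame, then all subgroups are normal. By Dedekind's theorem (see [10]), the group is then abelian or equal to $Q_8\times C_2^{\,j}\times O$, with $O$ abelian of odd order. In the second case, if $o\in O$ and $o\neq1$, then $(\mathrm i,1,o)$ is conjugate to $(-\mathrm i,1,o)$ and so is wild. Hence $O$ is trivial. □

An *elementary vector* of $\ker A$ is a nonzero vector of minimal support. The *circuit imbalance* $\kappa(A)$ is the largest absolute ratio of two nonzero entries of an elementary vector [8]. We set $\kappa(A)=1$ if $\ker A=0$.

**Proposition 2.3.** *If $G$ is tame, every $G$-matrix $A$ satisfies $\kappa(A)\le N^{2N^2}$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$, and let $e$ be the corresponding idempotent. Since $e$ is a linear combination of elements $g+g^{-1}$, it is central. Therefore
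$$Ne_g=\sum_{\chi\in X}\chi(1)\chi(g^{-1})$$
for some set $X$ of irreducible characters. Thus each entry of $N\Pi$ is a sum of at most $\sum_\chi\chi(1)^2=N$ terms, each an $N$th root of unity.

By [1, Proposition 3.3], every nonzero subdeterminant of such a matrix has modulus between $\Delta^{1-N}$ and $\Delta$, where $\Delta=N^{2N}$. Since $\ker A=\ker N\Pi$, Cramer's rule gives $\kappa(A)\le\Delta^N$. □

We next make precise what it means to follow the central path. Call (P) *regular* if it has a strictly positive feasible point and its level sets $\{x\text{ feasible}: c^{\mathrm T}x\le\lambda\}$ are bounded. A regular problem has a central path $(x(\mu),z(\mu))$, $\mu>0$. Here $z(\mu)$ is a feasible dual slack vector and $x_i(\mu)z_i(\mu)=\mu$ for all $i$.

**Definition.** Let (P) be regular, and put
$$\Phi_i(\lambda)=\max\{x_i:\ x\text{ feasible},\ c^{\mathrm T}x\le\lambda\}.$$
A feasible point $x$ is *$\rho$-central* if $x_i\ge\Phi_i(c^{\mathrm T}x)/\rho$ for all $i$. For $\rho\ge N$, let $I_\rho(\mathrm P)$ be the least positive integer $k$ such that any two points $x(\mu_0)$, $x(\mu_1)$ can be joined by a polygonal curve of $\rho$-central points with at most $k$ segments.

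This is a variant of the straight line complexity of [3]. It covers the usual neighborhoods. Suppose that $(x,z)$ is primal–dual feasible and $x_iz_i\ge(1-\theta)x^{\mathrm T}z/N>0$ for all $i$. Any feasible $x'$ with $c^{\mathrm T}x'\le c^{\mathrm T}x$ satisfies $z_ix_i'\le z^{\mathrm T}x'\le z^{\mathrm T}x$. Hence $x$ is $N/(1-\theta)$-central. In particular, $x(\mu)$ is $N$-central. Similarly, the central path of a self-concordant barrier with parameter $\nu$ is $\mathrm O(\nu)$-central, by [13, Theorem 4.2.5] and the feasibility of the Dikin ellipsoid.

Thus $I_\rho$ bounds from below the worst-case number of steps of any method whose iterates, and the segments joining them, are $\rho$-central.

The following upper bounds use ideas from [3, 19].

**Proposition 2.4.** *Every regular problem satisfies*

(i) $I_N(\mathrm P)\le 2^N+1$;

(ii) $I_{2N}(\mathrm P)=\mathrm O\bigl(N^2\log(2N\kappa(A))\bigr)$.

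**Proof.** We may assume that the objective is not constant on the feasible region, since otherwise $x(\mu)$ is constant. On the segment between two points of the central path, $x_i$ is at least $1/N$ times the corresponding chord of $\Phi_i$. The breakpoints of every $\Phi_i$ are objective values of vertices, and there are at most $2^N$ vertices. This proves (i).

For (ii), let $(x^*,z^*)$ be an optimal primal–dual pair, and put $F_i(s)=\Phi_i(c^{\mathrm T}x^*+s)$ for $s>0$. The function $F_i$ is positive, concave and nondecreasing, and $F_i(s)/s$ is nonincreasing. Let $K=N(N+1)\kappa(A)$. We claim:

$(*)$ For all $i$ and $s$, either $F_i(s)$ is within a factor $K$ of some $x_j^*>0$, or $F_i(s)/s$ is within a factor $K$ of some $1/z_j^*$ with $z_j^*>0$.

Let $x$ attain $F_i(s)$. Write $x-x^*$ as a sum of at most $N$ elementary vectors that conform to it in sign [14]. For each summand $\gamma$, the point $x^*+\gamma$ is feasible and $0\le c^{\mathrm T}\gamma\le s$. If $x_i^*\ge F_i(s)/(N+1)$, then $(*)$ holds. Otherwise some summand has $\gamma_i\ge F_i(s)/(N+1)$.

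Scale this $\gamma$ up as far as feasibility of $x^*+\gamma$ and the bound $c^{\mathrm T}\gamma\le s$ allow. We still have $F_i(s)/(N+1)\le\gamma_i\le F_i(s)$. Now either $\gamma_j=-x_j^*<0$ for some $j$, or $\sum_j z_j^*\gamma_j=s$. In the second case all terms are nonnegative by complementary slackness, so $s/N\le z_j^*\gamma_j\le s$ for some $j$. Since $|\gamma_j|$ is within a factor $\kappa(A)$ of $\gamma_i$, the claim follows.

For every $i$, and every power of two $a$ within a factor $2K$ of some $x_j^*>0$, mark the right endpoint of the interval $\{s:F_i(s)\le a\}$, if it has one. Do the same for $\{s:F_i(s)/s\ge a\}$, with $a$ a power of two within a factor $2K$ of some $1/z_j^*$. There are $\mathrm O(N^2\log K)$ marks.

If $(s,s')$ contains no mark, then $(*)$ and continuity show that, for each $i$,
$$F_i(s')\le2F_i(s)\qquad\text{or}\qquad F_i(s)/s\le2F_i(s')/s'.$$
In either case the chord of $F_i$ over $[s,s']$ is at least $F_i/2$. Joining the points of the central path at consecutive marks proves (ii). □

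Propositions 2.3 and 2.4 give the positive half of the dichotomy.

**Theorem 2.1.** *If $G$ is tame of order $N\ge2$, every regular problem with a $G$-matrix satisfies $I_{2N}(\mathrm P)=\mathrm O(N^4\log N)$.* □

There is also an algorithm with a polynomial iteration count. Started near the central path, the method of [19] terminates in $\mathrm O(N^{3.5}\log(\bar\chi_A+N))$ iterations, and its condition measure satisfies $\bar\chi_A\le N\kappa(A)$ [8]. For tame groups this gives $\mathrm O(N^{5.5}\log N)$ iterations.

Our main results describe all the remaining groups.

**Theorem 2.2.** *Let $G$ be a wild group of order $N$, and let $\rho\ge N$. There is a regular problem with a real $G$-matrix such that*
$$\log_2 I_\rho(\mathrm P)\ge N^{1/4}/400-4 .$$

**Theorem 2.3.** *Let $G$ be a wild group of order $N\ge(500\ell^3)^2$. Every nonempty bounded polyhedron $\{\xi\in\mathbb R^\ell:\xi\ge0,\ d+M\xi\ge0\}$ with $M\in\mathbb R^{\ell\times\ell}$ is affinely isomorphic to a face of $\{x\ge0:Ax=b\}$, for some real $G$-matrix $A$ and some $b$.*

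Both theorems are proved at the end of Section 4.

## 3. Lower bounds from submatrices of a tableau

We begin with a certificate for large $I_\rho$. It involves only finitely many values of one function $\Phi_i$, so it will be stable under perturbation.

**Definition.** A *$\rho$-staircase of length $L$* consists of a coordinate $i$ and levels $0<\lambda_1<\dots<\lambda_L$ such that $\Phi_i(\lambda_1)$ is defined and positive and, for $1\le l<L$,
$$\Phi_i(\lambda_{l+1})>2\rho\,\Phi_i(\lambda_l),\qquad \frac{\Phi_i(\lambda_l)}{\lambda_l}>2\rho\,\frac{\Phi_i(\lambda_{l+1})}{\lambda_{l+1}} .$$

**Proposition 3.1.** *If $\rho\ge N$ and a regular problem has a $\rho$-staircase of length $L\ge3$, then $I_\rho(\mathrm P)\ge(L-2)/2$.*

**Proof.** Suppose that a feasible segment contains points $x^-,x,x^+$ with objective values $\lambda_{l-1},\lambda_l,\lambda_{l+1}$. Then $x=(1-\theta)x^-+\theta x^+$ with $\theta\le\lambda_l/\lambda_{l+1}$. Hence
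$$x_i\le\Phi_i(\lambda_{l-1})+\frac{\lambda_l}{\lambda_{l+1}}\Phi_i(\lambda_{l+1})<\frac{\Phi_i(\lambda_l)}{\rho}.$$
So a segment of $\rho$-central points meets at most two of the levels.

The optimal value is at most $\lambda_1$, so $c^{\mathrm T}x(\mu)<\lambda_2$ for small $\mu$. Now let $x'$ attain $\Phi_i(\lambda_L)$. For large $\mu$,
$$z(\mu)^{\mathrm T}x'=N\mu+c^{\mathrm T}x'-c^{\mathrm T}x(\mu)\le2N\mu .$$
This gives $x_i(\mu)\ge\Phi_i(\lambda_L)/(2N)>\Phi_i(\lambda_{L-1})$, and hence $c^{\mathrm T}x(\mu)>\lambda_{L-1}$. A curve joining these two points of the central path meets the $L-2$ levels $\lambda_2,\dots,\lambda_{L-1}$. □

Next we give a variant of the LP of [2]. For $m\ge2$ and $\Theta>1$, it has nonnegative variables $p_0,q_0,\dots,p_m,q_m$:

$$(\mathrm Q_m)\qquad\begin{aligned}\min\quad&p_0\\ \text{s.t.}\quad&q_0\le1,\\ &p_l\le p_{l-1},\quad p_l\le q_{l-1},\quad q_l\le\Theta^{-2^{m-l}}(p_{l-1}+q_{l-1})\qquad(1\le l\le m).\end{aligned}$$

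We list the constraint $q_0\le1$ three times, so that each *stage* $l=0,\dots,m$ has three constraints and two variables. Write the system as $d+M_m\xi\ge0$, $\xi\ge0$. The rows of stage $l$ involve only variables of stages $l$ and $l-1$. Each row and column of $M_m$ has at most five nonzero entries.

**Proposition 3.2.** *If $\Theta^2>2^{m+1}\rho$, then $(\mathrm Q_m)$ has a $\rho$-staircase of length $2^{m-1}+1$ at the coordinate $q_m$.*

**Proof.** Impose $p_0\le\Theta^a$, where $-2^m\le a\le2^m$. All variables are maximized simultaneously by setting each, in order, to its upper bound. Define
$$f_0=a,\quad g_0=0,\quad f_l=\min(f_{l-1},g_{l-1}),\quad g_l=\max(f_{l-1},g_{l-1})-2^{m-l}.$$
By induction, the maximal values of $p_l$ and $q_l$ lie in $[\Theta^{f_l},2^l\Theta^{f_l}]$ and $[\Theta^{g_l},2^l\Theta^{g_l}]$, respectively.

As functions of $a$, both $f_l$ and $g_l$ are piecewise linear with slopes $0$ and $1$. Their difference $\delta_l=f_l-g_l$ satisfies $\delta_0=a$ and $\delta_l=2^{m-l}-|\delta_{l-1}|$. Hence $\delta_l$ traverses $[-2^{m-l},2^{m-l}]$ exactly $2^l$ times, with slopes alternately $1$ and $-1$. It follows that $g_m$ has slopes alternately $0$ and $1$ on consecutive intervals of length $2$.

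Take the levels $\Theta^a$ for $a=-2^m,-2^m+4,\dots,2^m$. From one to the next, the level grows by the factor $\Theta^4$, while the maximum of $q_m$ grows by a factor between $2^{-m}\Theta^2$ and $2^m\Theta^2$. Both staircase inequalities follow. □

A set $J$ of coordinates is *nonbasic* for a subspace $W\subseteq\mathbb R^N$ if restriction to $J$ is a bijection $W\to\mathbb R^J$. The corresponding *tableau* $T$ is defined by $x_i=\sum_{j\in J}T_{ij}x_j$ for $x\in W$ and $i\notin J$.

**Definition.** Let $\mathcal A$ be a nonempty class of matrices with $N$ columns. A matrix is *attainable* in $\mathcal A$ if it is a limit of matrices $D_1T_{R,C}D_2$. Here $D_1,D_2$ are positive diagonal matrices, and $T_{R,C}$ is a submatrix, with rows and columns in any order, of a tableau of $\ker A$ for some $A\in\mathcal A$.

The attainable matrices are closed under limits, positive scaling of rows and columns, and passage to submatrices.

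**Proposition 3.3.** *Let $\rho\ge N$ and $m\ge2$, and let $\Theta$ be a positive integer with $\Theta^2>2^{m+1}\rho$. If $M_m$ is attainable in $\mathcal A$, then some regular problem with $A\in\mathcal A$ has $I_\rho(\mathrm P)\ge2^{m-2}$. If the matrices in $\mathcal A$ are rational, then $b$ and $c$ can be taken rational.*

**Proof.** We use the following stability fact twice. Suppose that
$$\{\xi\ge0:\ d+M\xi\ge0,\ f^{\mathrm T}\xi\le\lambda\}$$
is bounded and has a point satisfying all its inequalities strictly. Then the same holds for all nearby $M$, and the maximum of each coordinate is continuous at $M$. Indeed, the nearby sets are uniformly bounded, since otherwise a limit of normalized points would be a recession direction. Upper semicontinuity then follows by compactness. Lower semicontinuity follows by moving a maximizer slightly toward the strictly feasible point.

The fact applies to $(\mathrm Q_m)$ at every positive level. So the staircase of Proposition 3.2 persists when $M_m$ is replaced by a sufficiently close matrix $D_1T_{R,C}D_2$, where we may take $D_1,D_2$ rational. After rescaling variables and constraints, we have a problem
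$$\min\{f^{\mathrm T}x_C:\ x_C\ge0,\ d'+T_{R,C}\,x_C\ge0\}$$
with a $\rho$-staircase of length $L=2^{m-1}+1$. Its level sets at $\lambda_1,\dots,\lambda_L$ are bounded and strictly feasible.

Let $A$ and $J$ be the matrix and nonbasic set that give $T$. Put $E=J\setminus C$, and let $F$ be the set of coordinates outside $J\cup R$. For $\Gamma>0$ consider
$$\min\{f^{\mathrm T}x_C+\Gamma\,\mathbf 1^{\mathrm T}x_E:\ x_J\ge0,\ d'+T_{R,J}\,x_J\ge0\}.\tag{1}$$
In the variables $(x_C,\Gamma x_E)$ the objective does not depend on $\Gamma$, and the matrix tends to $[\,T_{R,C}\ \ 0\,]$ as $\Gamma\to\infty$. The limit problem has the same staircase, and its level sets are again bounded and strictly feasible. By the stability fact, (1) has these properties for a large integer $\Gamma$.

Finally, define $\bar x$ by $\bar x_J=0$, $\bar x_R=d'$ and $\bar x_F=\Gamma'\mathbf 1$. Set $b=A\bar x$, and let $c$ be the objective of (1), extended by zeros. Then (P) is problem (1) with the extra constraints $\Gamma'\mathbf 1+T_{F,J}x_J\ge0$. For a large integer $\Gamma'$, these hold strictly on the level set at $\lambda_L$. So (P) is regular and has the staircase. Proposition 3.1 gives $I_\rho(\mathrm P)\ge\lceil(2^{m-1}-1)/2\rceil=2^{m-2}$. □

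A *Hankel matrix* has entries $\varphi(i+j)$ for some function $\varphi$. We now obtain $M_m$ from Hankel matrices whose order is only linear in $m$. The quadratic exponents are borrowed from Strassen's degeneration argument for matrix multiplication [17].

**Theorem 3.1.** *Suppose that every $k\times k$ Hankel matrix is attainable in $\mathcal A$, and let $\rho\ge N$. Then some regular problem with $A\in\mathcal A$ has $\log_2I_\rho(\mathrm P)\ge(k-27)/8$. If the matrices in $\mathcal A$ are rational, all the data can be taken rational.*

**Proof.** For $k\le27$, any regular problem will do, for example $b=A\mathbf 1$ and $c=\mathbf 1$. Otherwise let $m=\lfloor(k-4)/8\rfloor$ and $S=2m+1$, so that $4S\le k$. Fix $\Theta$ as in Proposition 3.3.

Index the rows of $M_m$ by $(i,\alpha)$ and its columns by $(j,\beta)$, where $0\le i,j\le m$ are the stages, $\alpha\in\{0,1,2\}$ and $\beta\in\{0,1\}$. Place row $(i,\alpha)$ at position $i+S\alpha$ of a Hankel matrix, and column $(j,\beta)$ at position $j+3S\beta$. All these positions lie in $[0,k)$. For $\tau>1$ and $0\le\sigma\le2m$, define
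$$\varphi\bigl(\sigma+S(\alpha+3\beta)\bigr)=\tau^{\sigma^2}\,(M_m)_{(\lceil\sigma/2\rceil,\alpha),(\lfloor\sigma/2\rfloor,\beta)}.$$
This is consistent because the argument determines $(\sigma,\alpha,\beta)$. Set $\varphi=0$ elsewhere.

Divide row $(i,\alpha)$ by $\tau^{2i^2-i}$ and column $(j,\beta)$ by $\tau^{2j^2+j}$. With $\sigma=i+j$, the resulting entry is
$$\tau^{-(i-j)(i-j-1)}\,(M_m)_{(\lceil\sigma/2\rceil,\alpha),(\lfloor\sigma/2\rfloor,\beta)}.$$
If $i-j\in\{0,1\}$, this equals $(M_m)_{(i,\alpha),(j,\beta)}$. Otherwise it tends to zero as $\tau\to\infty$, and the corresponding entry of $M_m$ is zero. Thus $M_m$ is attainable. Proposition 3.3 applies, and $m-2\ge(k-27)/8$. □

## 4. LP over a wild group

In this section, attainability refers to the class of real $G$-matrices.

Let $W$ be a left ideal with nonbasic set $J$ and tableau $T$. For $j\in J$, let $w_j$ be the vector of $W$ whose restriction to $J$ is the $j$th unit vector. For $i\notin J$, let $v_i$ be the vector of $W^\perp$ whose restriction to $G\setminus J$ is the $i$th unit vector. Then
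$$\langle y,v_i\rangle=y_i-\sum_{j\in J}T_{ij}y_j\qquad\text{for all }y\in\mathbb R[G].\tag{2}$$

**Definition.** A *frame* consists of $W$, $J$, and sets $C\subseteq J$ and $R\subseteq G\setminus J$ with $T_{R,C}=0$. Its *tangent matrices* are the matrices
$$\bigl(\langle u,\,w_j^*v_i\rangle\bigr)_{i\in R,\,j\in C},\qquad u\in\mathbb R[G].$$

**Proposition 4.1.** (i) *Every tangent matrix is attainable.*

(ii) *If all matrices in $\mathbb R^{R\times C}$ are tangent matrices of one frame, then each of them has a positive multiple that is a submatrix of a tableau of a left ideal.*

**Proof.** The space $W(1+u)$ is a left ideal. For small $u$, the map $w\mapsto(w(1+u))_J$ is still a bijection $W\to\mathbb R^J$. So $J$ is nonbasic for $W(1+u)$, and the tableau $T(u)$ depends smoothly on $u$. The vector of $W(1+u)$ that restricts to the $j$th unit vector is $w(1+u)$, where $w\in W$ and $w=w_j+\mathrm O(\|u\|)$. By (2),
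$$T(u)_{ij}-T_{ij}=\langle w(1+u),v_i\rangle=\langle wu,v_i\rangle=\langle u,w_j^*v_i\rangle+\mathrm O(\|u\|^2).$$
Hence $\eta^{-1}T(\eta u)_{R,C}$ tends to the tangent matrix of $u$ as $\eta\downarrow0$. With Proposition 2.1, this proves (i).

In case (ii), the map $u\mapsto T(u)_{R,C}$ vanishes at $0$ and has a surjective derivative there. Its image therefore contains a neighborhood of $0$. □

To show that the products $w_j^*v_i$ are nonzero, we use a standard fact about idempotents.

**Proposition 4.2.** *If $e$ is a symmetric idempotent and $x\in G$ does not commute with $e$, then $ex(1-e)\ne0$.*

**Proof.** Suppose that $ex(1-e)=0$, and put $f=x^{-1}ex$. Then $f=fe$, and applying $*$ gives $f=ef$. So $e-f$ is a symmetric idempotent, and its coefficient at $1$ equals $\|e-f\|^2$. That coefficient is zero because $e$ and $f$ are conjugate. Hence $e=f$, a contradiction. □

Our first frame is large when some wild element has small order. The choice of cosets in it resembles the embedding of graphs into Cayley graphs by Sidon sets [6].

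**Proposition 4.3.** *Let $h$ be a wild element of order $q$. Let $E$ be a set of positions in a matrix with at most $k$ rows and $k$ columns, with at most $\Delta\ge1$ positions in each row and column. If $N/q\ge500\Delta k^2$, there is a frame whose tangent matrices include all matrices supported on $E$.*

**Proof.** Let $H=\langle h\rangle$. The primitive idempotents of $\mathbb R[H]$ are symmetric, and $h+h^{-1}$ is a real linear combination of them. So one of them, say $e$, is not central in $\mathbb R[G]$. Its centralizer $Z$ in $G$ is a proper subgroup containing $H$.

The ideal $V=\mathbb R[H]e$ is a field of real dimension $\delta\in\{1,2\}$, and $\delta<q$ since $e\neq1$. Let $\beta$ be the minimal polynomial of $he\in V$, evaluated at $h$. Thus $\beta$ has the form $h\pm1$ or $h^2-2h\cos\theta+1$. It vanishes in $V$ and in no other simple component of $\mathbb R[H]$. Hence
$$\beta\,\mathbb R[H]=(1-e)\mathbb R[H].$$
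The vectors of $V$ are orthogonal to all translates of $\beta$, so they satisfy a recurrence of order $\delta$. Therefore $J_0=\{1,\dots,h^{\delta-1}\}$ is nonbasic for $V$. Let $\alpha\in V$ restrict on $J_0$ to the unit vector at $1$.

We have
$$\alpha^*x\beta\ne0\qquad\text{for all }x\in G\setminus Z.\tag{3}$$
Indeed, $\alpha^*$ is invertible in $V$. So $\alpha^*x\beta=0$ would give $ex\beta=0$, and then $ex(1-e)=0$, contrary to Proposition 4.2.

Split $G$ into two unions $X,Y$ of left cosets of $Z$, each of size at least $N/3$. Choose independently and uniformly an element $x_j\in X$ for each column $j$, and an element $y_i\in Y$ for each row $i$. Put $S_{ij}=Hx_j^{-1}y_i\{1,h,h^2\}$. We wish to avoid the following events:

(a) two of the $x_j$, or two of the $y_i$, lie in the same left coset of $H$;

(b) $S_{ij}$ meets $S_{i'j'}$, where $(i,j)\in E$ and $(i',j')\ne(i,j)$.

An event of type (a) has probability at most $3q/N$. An event of type (b) requires $x_{j'}^{-1}y_{i'}$ to lie in $Hx_j^{-1}y_i\{h^{-2},\dots,h^2\}$, a set of at most $5q$ elements. One of the variables $x_{j'},y_{i'}$ is different from the variables $x_j,y_i$. Conditioning on all the others bounds the probability by $15q/N$.

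Each variable occurs in at most $k+2\Delta k^2\le3\Delta k^2$ events. So each event shares a variable with at most $12\Delta k^2$ events, counting itself. By the Lovász local lemma [5], all events can be avoided if the product of this count and the probability bound is at most $\exp(-1)$. Here the product is at most $180/500<\exp(-1)$. Fix a choice that avoids them all.

The left ideal $W=\mathbb R[G]e$ is the direct sum of the translates $gV$ over the left cosets $gH$. Choose coset representatives that include all the $x_j$ and $y_i$, and let $J$ be the union of the sets $gJ_0$ over these representatives. Assign column $j$ to the coordinate $x_j$ and row $i$ to the coordinate $y_ih^\delta$. These lie in different cosets of $H$, so we have a frame. Its vectors are $w_j=x_j\alpha$ and $v_i=y_i\beta$.

The product $\pi_{ij}=w_j^*v_i=\alpha^*x_j^{-1}y_i\beta$ is supported on $S_{ij}$, and it is nonzero by (3). For $(i,j)\in E$ it is orthogonal to every other $\pi_{i'j'}$. So a matrix $M$ supported on $E$ is the tangent matrix of
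$$u=\sum_{(i,j)\in E}M_{ij}\,\pi_{ij}/\|\pi_{ij}\|^2 .\qquad\square$$

In some groups, such as $Q_8\times C_p$ for a large prime $p$, every wild element has order comparable to $N$. These groups need a second frame.

**Proposition 4.4.** *Let $h$ be a wild element of order $q\ge64$ whose square is tame, and let $k=\lfloor(q-16)/48\rfloor$. There is a frame whose tangent matrices include all $k\times k$ Hankel matrices.*

**Proof.** Put $t=h^2$, $H=\langle h\rangle$ and $K=\langle t\rangle$. All elements of $K$ are tame, so $h\notin K$ and $K$ has order $n=q/2$. Choose $x\in G$ with
$$z=x(h+h^{-1})-(h+h^{-1})x\ne0 .$$
Then $x\notin H$, and $xtx^{-1}=t^\sigma$ with $\sigma=\pm1$.

*The ideal.* Each pair $\{\psi,\bar\psi\}$ of nonreal characters of $K$ gives a primitive idempotent $\varepsilon_\psi$ of $\mathbb R[K]$. It is symmetric, and hence central in $\mathbb R[G]$. The field $\mathbb R[K]\varepsilon_\psi$ is isomorphic to $\mathbb C$, with $*$ acting as complex conjugation. Choose in it a square root $b_\psi$ of $t\varepsilon_\psi$, so that $b_\psi^*b_\psi=\varepsilon_\psi$. Summing over the pairs, put
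$$\varepsilon=\sum\varepsilon_\psi,\qquad b=\sum b_\psi,\qquad \iota=hb^*.$$
Then $\iota$ is supported on $hK$, and $\iota^2=\varepsilon$, $\iota^*=\iota$ and $h\varepsilon=\iota b$. Consequently
$$e=(\varepsilon+\iota)/2,\qquad e'=(\varepsilon-\iota)/2$$
are symmetric idempotents with $ee'=0$, $he=be$ and $he'=-be'$.

It follows that $V=\mathbb R[H]e$ consists of the vectors $2ae=a+a\iota$ with $a\in\mathbb R[K]\varepsilon$. Likewise $\mathbb R[H]e'$ consists of the vectors $2ae'=a-a\iota$. In both cases $a$ is the restriction of the vector to $K$. Let $W=\mathbb R[G]e$, the direct sum of the translates $gV$ over the left cosets of $H$.

*The frame.* The space $\mathbb R[K]\varepsilon$ consists of the functions on $K$ that sum to zero on each coset of $\langle t^2\rangle$. So a nonbasic set for $V$ is $J_0=K\setminus\{1\}$ if $n$ is odd, and $J_0=K\setminus\{1,t\}$ if $n$ is even. Let $J$ be the union of the sets $gJ_0$ over coset representatives $g$ that include $1$ and $xh$.

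For $k\le j<2k$, assign column $j$ to the coordinate $t^{2j}$. For $0\le i<k$, assign row $i$ to the coordinate $xt^{-2\sigma i}$. Since $4k<n$, these coordinates are distinct. The columns lie in $J_0\subseteq H$, and the rows lie in $xK$, which is disjoint from both $J$ and $H$. So we have a frame.

Clearly $w_j=2(t^{2j}-1)e$. The vector $v_i$ lies in $x\mathbb R[H](1-e)$, and its restriction to $xK$ is $xt^{-2\sigma i}$. Thus $v_i\varepsilon$ lies in $x\mathbb R[H]e'$ and restricts on $xK$ to $xt^{-2\sigma i}\varepsilon$. Hence $v_i\varepsilon=2xt^{-2\sigma i}e'$. Since $\varepsilon$ is central and $e=e\varepsilon$,
$$w_j^*v_i=4\bigl(t^{-2(i+j)}-t^{-2i}\bigr)\gamma,\qquad\text{where }\gamma=exe'.\tag{4}$$

*Independence.* We have $(h+h^{-1})\varepsilon_\psi=\iota(b_\psi+b_\psi^*)$, which is a real multiple of $2e\varepsilon_\psi-\varepsilon_\psi$. So if $\varepsilon_\psi z\neq0$, then $x$ does not commute with $e\varepsilon_\psi$. In that case Proposition 4.2 gives
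$$\varepsilon_\psi\gamma=(e\varepsilon_\psi)\,x\,(1-e\varepsilon_\psi)\ne0 .$$
Since $K$ has at most two real characters, $\dim\mathbb R[K]\gamma\ge\dim\mathbb R[K]z-2$.

The element $z$ has at most four terms, and the supports of its left translates by $K$ cover a coset of $K$. We can therefore choose at least $n/4$ translates, each having a point of support not covered by the earlier ones. These are linearly independent. Thus $\dim\mathbb R[K]\gamma\ge n/4-2\ge6k$.

Since $t^{-1}$ generates $K$, the vectors $t^{-s}\gamma$ with $0\le s<6k$ are linearly independent. Hence the numbers $\varphi(s)=4\langle u,t^{-2s}\gamma\rangle$, $0\le s<3k$, can be prescribed freely by the choice of $u$. Take $\varphi(s)=0$ for $s<k$. By (4), the tangent matrix has entries $\varphi(i+j)$ with $k\le i+j<3k$, so it is an arbitrary Hankel matrix. □

It remains to show that one of the two frames is always large.

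**Proposition 4.5.** *Every wild group of order $N$ has a wild element $h$ such that either $h^2$ is tame or $h$ has order at most $\sqrt N$.*

**Proof.** Wild elements exist by Proposition 2.2. Assume that the square of every wild element is wild. Repeated squaring then shows that some wild element $h_0$ has odd order, and that every element of 2-power order is tame.

The centralizer of a tame element has index at most two, so it contains all elements of odd order. This has two consequences. Elements of 2-power order commute with elements of odd order. Also, two noncommuting elements $x,y$ of odd order are both wild. It suffices to find such a pair with $\langle x\rangle\cap\langle y\rangle=1$, because the product of their orders is then at most $N$.

If two noncommuting elements have orders that are powers of different primes, then both primes are odd and we are done. Otherwise Sylow subgroups for different primes centralize each other, and $G$ is their direct product. Since $h_0$ is not central, the Sylow $p$-subgroup $P$ is nonabelian for some odd prime $p$.

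The second center of $P$ is larger than its center, so some pair in $P$ has a nontrivial central commutator. Among such pairs choose $x,y$ with the least product of orders. Let the orders be $p^a$ and $p^b$, respectively, with $a\ge b$. Commutators in $\langle x,y\rangle$ are central and bimultiplicative. By minimality, $[x,y]^p=[x,y^p]=1$.

Suppose that $\langle x\rangle\cap\langle y\rangle\ne1$. Then $b\ge2$, since $y\notin\langle x\rangle$. With $s=p^{b-1}$ we have $y^s=x^{jp^{a-1}}$ for some integer $j$. Put $x_1=x^{-jp^{a-b}}$. Since $p$ is odd, it divides $s(s-1)/2$, and so
$$(yx_1)^s=y^sx_1^s\,[x_1,y]^{s(s-1)/2}=1 .$$
But $[x,yx_1]=[x,y]$, which contradicts minimality. Hence $\langle x\rangle\cap\langle y\rangle=1$. □

We can now prove the two theorems left open in Section 2. In both proofs, $h$ is the element given by Proposition 4.5 and $q$ is its order.

**Proof of Theorem 2.2.** We may assume that $N^{1/4}>1600$, since otherwise the bound is trivial.

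Suppose that $q\le\sqrt N$. Let $m=\lfloor N^{1/4}/150\rfloor-1$, $k=3(m+1)$ and $\Delta=5$. Then
$$500\Delta k^2=150^2(m+1)^2\le\sqrt N\le N/q .$$
By Propositions 4.3 and 4.1, $M_m$ is attainable for every $\Theta$. Proposition 3.3 gives a problem with $\log_2I_\rho\ge m-2\ge N^{1/4}/150-4$.

Suppose that $q>\sqrt N$. Then $h^2$ is tame. Propositions 4.4 and 4.1 and Theorem 3.1 give a problem with $\log_2I_\rho\ge q/384-4$. This also exceeds the stated bound. □

**Proof of Theorem 2.3.** We first find a frame for which every $\ell\times\ell$ matrix is tangent. If $q\le\sqrt N$, then $N/q\ge500\ell^3$, and Proposition 4.3 applies with $k=\Delta=\ell$. Otherwise $q>500\ell^3$ and $h^2$ is tame, so Proposition 4.4 applies with $k\ge\ell^2$. In a Hankel matrix, rows $0,1,\dots,\ell-1$ and columns $0,\ell,\dots,(\ell-1)\ell$ carry an arbitrary matrix, and we restrict the frame to these.

By Propositions 4.1(ii) and 2.1, the kernel of some $G$-matrix $A$ has a tableau with $T_{R,C}=\eta M$ and $\eta>0$. Let $b=A\bar x$, where $\bar x_J=0$, $\bar x_R=\eta d$, and the other entries of $\bar x$ are large.

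On the face $x_{J\setminus C}=0$, the vector $x_C$ determines $x$ affinely, and $x_R=\eta(d+Mx_C)$. The given polyhedron is bounded, so the remaining constraints are redundant once those entries of $\bar x$ are large enough. Thus $x\mapsto x_C$ is the required isomorphism. □

## 5. LP with dihedral and Toeplitz matrices

For several close relatives of circulant matrices, Theorem 3.1 applies with $k$ proportional to the number of variables. By Proposition 2.4(i), the resulting bounds are optimal up to the constant in the exponent.

**Theorem 5.1.** *Let $G$ be the dihedral group of order $N=2n\ge8$, and let $\rho\ge N$. There is a regular problem with a $G$-matrix and rational data such that*
$$\log_2I_\rho(\mathrm P)\ge N/64-4 .$$
*Moreover, the conclusion of Theorem 2.3 holds for $G$ whenever $N\ge8\ell^2$.*

**Proof.** Write $G=\langle t,s\mid t^n=s^2=1,\ sts=t^{-1}\rangle$, and let $k=\lfloor n/4\rfloor$. Take $W=\mathbb R[G](1+s)$, with nonbasic set $J=\langle t\rangle$. Its tableau says that the coordinates at $t^a$ and $t^as$ are equal.

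Assign column $j$ to $t^{-j}$ for $0\le j<k$, and row $i$ to $t^is$ for $1\le i\le k$. Since $0<i+j<n/2$, this is a frame. We have $w_j=t^{-j}(1+s)$ and $v_i=t^i(s-1)$, so
$$w_j^*v_i=(1+s)\,t^{i+j}(s-1)=\bigl(t^{i+j}-t^{-(i+j)}\bigr)(s-1).$$
These products are nonzero and depend only on $i+j$. For different values of $i+j$ they have disjoint supports. Hence every $k\times k$ Hankel matrix is tangent.

For a rational Hankel matrix, $u$ and $\eta$ in the proof of Proposition 4.1 can be taken rational. The orthogonal projection with kernel $W(1+\eta u)$ is then rational. By taking limits, all $k\times k$ Hankel matrices are attainable in the class of rational $G$-matrices. Theorem 3.1 gives the first claim.

If $N\ge8\ell^2$, then $k\ge\ell^2$, and the second claim follows as in the proof of Theorem 2.3. □

The application in [1] is the recovery of a nonnegative signal from its cyclic convolution with a known vector. By Theorem 2.1, the central path of that problem has polynomial complexity. This fails if the convolution does not wrap around, or if the observations are inequalities.

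**Theorem 5.2.** (i) *For all $k\ge1$ and $\rho\ge3k$, there is a regular problem with rational data and a $k\times3k$ Toeplitz matrix such that $\log_2I_\rho\ge k/8-4$.*

(ii) *For all $n\ge1$ and $\rho\ge2n$, there is a regular problem with rational data and matrix $[\,B\ \ {-I}\,]$, where $B$ is an $n\times n$ circulant, such that $\log_2I_\rho\ge n/16-4$.*

**Proof.** A Hankel matrix becomes a Toeplitz matrix when its columns are reversed. By Theorem 3.1, it suffices to place each rational $k\times k$ Toeplitz matrix $U$ in a tableau.

(i) Let $A_{ij}=a_{j-i}$ for $0\le i<k$ and $0\le j<3k$. The first $k$ columns use the $a_l$ with $|l|<k$, and the last $k$ columns use those with $k<l<3k$. So we can arrange that $A=[\,U\ \ U'\ \ {-I}\,]$ for some $U'$. Then $[\,U\ \ U'\,]$ is a tableau.

(ii) Here $B$ is a tableau. For $k=\lceil n/2\rceil$ we have $2k-1\le n$, so its leading $k\times k$ block is an arbitrary Toeplitz matrix. □

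## 6. Remarks

Theorem 2.3 also separates the two kinds of groups. If $G$ is tame, the proof of Proposition 2.3 shows that every edge of the feasible region has a direction vector with algebraic entries. A quadrilateral whose four edge directions have a transcendental cross-ratio is therefore never a face. So the conclusion fails for every tame group already at $\ell=2$.

Real data cannot be avoided in Theorem 2.2. For $G=Q_8\times C_{7^j}$, the order of $2$ modulo $7^j$ is odd, so $\mathbb Q[G]$ has no nonzero nilpotent elements [16]. Its idempotents are then central (see also [15]), and the proof of Theorem 2.1 applies to every rational $G$-matrix. Yet for $j\ge1$ this group has a wild element of order $N/2$ with central square. For real matrices, Proposition 4.4 and Theorem 3.1 give the lower bound $2^{\Omega(N)}$.

As in [2], our instances depend on $\rho$ and use numbers of at least doubly exponential magnitude. They do not conflict with iteration bounds that depend on encoding size.

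We do not know the best exponent in Theorem 2.2. Proposition 4.3 gives $2^{\Omega(\sqrt N)}$ whenever some wild element has bounded order, for example when $G$ has a noncentral involution. It remains open whether $2^{\Omega(N)}$ holds for every wild group.
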